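# Scene-adapted patch priors: a sharp worst-case bound for Gaussian Markov scenes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play ADMM with a fixed-weight Gaussian mixture patch denoiser converges to the minimizer of a quadratic cost. We determine how accurate this minimizer can be under perfect scene adaptation. The scene is a known nearest-neighbour Gaussian Markov field with condition number at most $\kappa$, on a large periodic grid. The denoiser uses $p\times p$ patches, $p\ge3$, and is chosen before the observation operator. In the worst case over scenes and operators, the mean squared error of the best such denoiser exceeds the Bayes error by a factor of order $\max\{1,\sqrt\kappa/p\}$. For noiseless observations, the same order is optimal among all regularizers that are sums of convex functions of patches, quadratic or not. Using the true patch covariances can be nearly quadratically worse than this optimum.

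## 1. Introduction

*Plug-and-play* (PnP) methods use one denoiser as the prior for many inverse problems [1]. Teodoro, Bioucas-Dias, and Figueiredo [2, 3] obtained a convergent method of this type by adapting a *Gaussian mixture model* (GMM) of patches to the scene and fixing its posterior weights. Their proof works patch by patch: each patch filter has eigenvalues in $(0,1)$, and averaging preserves this property. Later work covered more general linear denoisers [4] and applied the patch-wise argument to networks [5]. Total variation and convex ridge regularizers [6] are likewise convex because each of their local terms is.

These guarantees do not say how good the limit is, or how much it could be improved by more components or better training. We study this question in a setting that should favour the method. The scene is Gaussian with known distribution, and each pixel interacts only with its four neighbours. The Bayes estimator is then linear, and its regularizer is convex and local. In particular, the known barriers for convex regularization [7, 8], which arise from non-Gaussian priors, give no gap.

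The obstacle is that a convex sum of local terms need not be a sum of convex local terms. This is classical for non-chordal sparsity patterns [9], frustrated Gaussian models [10], and positive trigonometric polynomials [11]. Sums of squares may also require large degrees [12], and Zhao and Gan [13] recently proved quantitative bounds of this kind. Those results concern exact representations, whereas good estimation only needs the prior to be right within a constant factor. Moreover, the regularizer of [2] is generally a dense matrix, and other patch regularizers are not quadratic. We are not aware of an earlier lower bound on the resulting estimation error.

We make three contributions, all for sufficiently large periodic images.

(i) Over nearest-neighbour scenes with condition number at most $\kappa$, the best fixed-weight denoiser loses a worst-case factor of order $\max\{1,\sqrt\kappa/p\}$ in *mean squared error* (MSE). Here the operator is chosen after the denoiser, and the penalty parameter may be tuned to it. For stationary scenes with interactions of range three, the worst-case factor is at least of order $\kappa^{1/4}/p^6$.

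(ii) For noiseless observations, both lower bounds hold for every sum of convex patch functions. In the nearest-neighbour case, nine fixed operators suffice.

(iii) The true patch covariances, which training tries to estimate, can lose a factor of order $\kappa/(p^2\log\kappa)$. They can lose $(\sqrt\kappa/p)^{1/2}$ even for a three-tap blur followed by subsampling.

Section 2 recalls the method and defines its loss. Section 3 constructs a good patch prior, and Section 4 constructs difficult scenes. Section 5 contains the main theorems. Section 6 treats trained priors, and Section 7 concludes.

## 2. Plug-and-Play with Fixed Weights

Throughout, $p\ge3$ and $\kappa\ge1$. Images have $n=L^2$ pixels and periodic boundaries, where $L\ge2\kappa$ is a multiple of $2p$. The letters $c,C$ denote positive absolute constants, which may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$.

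### 2.1. The Denoiser and Its Regularizer

Let $P_i$ extract the $i$-th $p\times p$ patch, with unit stride. Given positive definite covariances $C_j$, fixed mixture weights $\beta_j^i$, and $\sigma>0$, the denoiser analysed in [2] is

$$
W=\frac1{p^2}\sum_{i=1}^n P_i^TF_iP_i,\qquad F_i=\sum_j\beta_j^i\,C_j(C_j+\sigma^2I)^{-1}. \tag{1}
$$

Each $F_i$ is symmetric, with $0\prec F_i\prec I$. Conversely, every such family arises from one component per patch, by taking $C_i=\sigma^2F_i(I-F_i)^{-1}$. We denote by $\mathcal W$ the set of all denoisers (1), with any number of components.

By Lemmas 1 and 2 of [2], $W$ is the proximity operator of $\frac12x^T\Phi x$, where $\Phi=W^{-1}-I\succ0$. By Theorem 2 of [2], PnP-ADMM with data term $\frac12\|Ax-b\|^2$ and penalty $\rho>0$ converges to

$$
\hat x_\rho=(A^TA+\rho\Phi)^{-1}A^Tb .
$$

Let $\mathcal K$ be the cone of matrices $M=\sum_iP_i^TM_iP_i$ with all $M_i\succeq0$. Both $W$ and $I-W$ belong to $\mathcal K$, although $\Phi$ need not. Every $M\in\mathcal K$ is a limit of rescaled PnP regularizers, because

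$$
F_i=I-\eta p^2M_i-\eta^2I\quad\text{gives}\quad \Phi/\eta\to M\quad\text{as }\eta\downarrow0. \tag{2}
$$

### 2.2. Loss of a Prior

A *scene* is a random image $x\sim\mathcal N(0,J^{-1})$, which we identify with its precision matrix $J\succ0$. Let $\mathcal J_\kappa$ be the set of precision matrices with condition number at most $\kappa$ whose off-diagonal entries vanish except between horizontal or vertical neighbours.

We observe $b=Ax+e$, with independent noise $e\sim\mathcal N(0,I)$, so the scale of $A$ sets the signal-to-noise ratio. The Bayes error is $\mathrm{MMSE}=\operatorname{tr}(A^TA+J)^{-1}$. The *loss* of a denoiser is

$$
\Lambda(W,J)=\sup_A\ \inf_{\rho>0}\ \frac{\mathbb E\|\hat x_\rho-x\|^2}{\mathrm{MMSE}}\ \ge1 .
$$

The *distortion* $\Delta(\Phi,J)$ is the least $\Delta$ such that

$$
aJ\preceq\Phi\preceq a\Delta J\quad\text{for some }a>0. \tag{3}
$$

The relation between distortion and estimation under a wrong covariance goes back to Kantorovich's inequality [14]. The following version allows $\rho$ to be tuned, and is proved in the Appendix.

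**Lemma 1.** *If $J$ has condition number at most $\kappa$, then*

$$
\tfrac1{64}\min\{\kappa,\Delta(\Phi,J)\}\le\Lambda(W,J)\le\Delta(\Phi,J).
$$

## 3. Designing a Patch Prior

We combine two standard tools: localization by a sine window (a discrete form of the IMS formula [15]) and polynomial approximation of a matrix square root.

**Lemma 2.** *For every $J\in\mathcal J_\kappa$, there is a positive definite $M\in\mathcal K$ with $\Delta(M,J)\le99\max\{1,\sqrt\kappa/p\}$. If $\kappa\le(p+1)^2/5$, then $J$ itself belongs to $\mathcal K$.*

**Proof:** Scale $J$ so that its eigenvalues lie in $[1/\kappa,1]$. Let $k=\lfloor(p-1)/2\rfloor\ge p/4$. For $t=\sin^2\psi$, with $0<\psi\le\pi/2$, define

$$
q(t)=\sum_{j=1}^k\frac{\sin^2 j\psi}{j^2}.
$$

This is a polynomial of degree $k$ in $t$, so each column of $q(J)$ is supported in one patch. Since $q(J)^2$ is the sum of the outer products of these columns, $M=I/\kappa+q(J)^2$ belongs to $\mathcal K$.

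The $j$-th term of $q$ is at most $\min\{t,j^{-2}\}$, hence $q(t)\le3\sqrt t$. At least $\min\{k,\pi/(4\psi)\}$ terms have $j\psi\le\pi/2$, and each of them is at least $4\psi^2/\pi^2$. Hence $q(t)\ge\min\{kt,\sqrt t\}/\pi$. The arithmetic-geometric mean inequality now gives, for $t\in[1/\kappa,1]$,

$$
\frac1{\pi^2}\min\Big\{1,\frac p{\sqrt\kappa}\Big\}\le\frac{1/\kappa+q(t)^2}{t}\le10 .
$$

This proves the first claim.

For the second, let $\mu=\cos(\pi/(p+1))$. Then $1-\mu\le5/(p+1)^2\le1/\kappa$, so

$$
J'=\big(J-(1-\mu)\operatorname{diag}J\big)/\mu\succeq0 .
$$

Let $\chi_j=\sqrt{2/(p+1)}\,\sin(\pi j/(p+1))$, for $1\le j\le p$. This window satisfies $\sum\chi_j^2=1$ and $\sum\chi_j\chi_{j+1}=\mu$. Let $X_i$ be the diagonal matrix carrying $\chi\otimes\chi$ on patch $i$ and zero elsewhere. The sum $\sum_iX_iJ'X_i$ belongs to $\mathcal K$. It keeps the diagonal of $J'$ and multiplies the entries between neighbours by $\mu$, so it equals $J$. $\blacksquare$

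## 4. Frustrated Scenes

Write $\|x\|_J^2=x^TJx$ for the energy of an image. The difficult scenes have an image that looks, on every patch, like a combination of a few images of much lower energy.

**Definition.** A scene $J$ is *$\gamma$-frustrated* if there are an eigenvector $v$, with $Jv=hv$, and at most twelve images $y_k$ such that:

- **(a)** for every $i$, the vector $P_iv$ lies in the convex hull of the vectors $\pm P_iy_k$;
- **(b)** $\|y_k\|_J^2\le\|v\|_J^2/\gamma$ for every $k$;
- **(c)** $\lambda_{\min}(J)\le h/\gamma$, and the orthogonal projector $\Pi$ onto the eigenspaces with eigenvalue below $h$ has diagonal entries summing to at most $1/16$ on every $2p\times2p$ block.

Suppose that $f(x)=\sum_if_i(P_ix)$, where each $f_i$ is convex, even, and non-negative. By (a), $f_i(P_iv)\le\max_kf_i(P_iy_k)$. Summing over the patches gives

$$
f(v)\le\sum_kf(y_k). \tag{4}
$$

For large $\gamma$, condition (b) says that the true energy violates (4) by a factor of order $\gamma$.

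### 4.1. A Nearest-Neighbour Scene

The first example is a closed contour along which one interaction has its sign reversed.

**Lemma 3.** *If $r=\sqrt\kappa/p$ exceeds an absolute constant, some $J\in\mathcal J_\kappa$ is $cr$-frustrated, with four images $y_k$.*

**Proof:** Set $m=\lceil\sqrt r\,\rceil$, $\ell=4mp$, $\theta=\pi/\ell$, and $\varepsilon=5/\kappa$. Then

$$
\varepsilon\asymp p^2\theta^4\asymp\theta^2/r. \tag{5}
$$

Number the pixels on the boundary of the square $\{0,\dots,mp\}^2$ consecutively, from $0$ to $\ell-1$. Since $L\ge(m+1)p$, no patch meets two opposite sides. Each patch therefore meets the contour, if at all, in an arc of at most $2p-1$ pixels. We identify images supported on the contour with sequences satisfying $x_{j+\ell}=-x_j$. With $x_\ell=-x_0$, define

$$
x^TJx=\sum_{j=0}^{\ell-1}\Big[(x_{j+1}-x_j)^2+(\varepsilon-2+2\cos\theta)\,x_j^2\Big]+\sum_{u\notin\text{contour}}x_u^2 .
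$$

Off the contour, the eigenvalue is $1$. On it, the eigenvectors are sinusoids whose frequencies $\omega$ are odd multiples of $\theta$, with eigenvalues $\varepsilon+2\cos\theta-2\cos\omega$. All eigenvalues lie in $[\varepsilon,5]$, so $J\in\mathcal J_\kappa$.

Take $v_j=\cos3\theta j$. Its eigenvalue satisfies $h\asymp\theta^2$, and $\|v\|_J^2\asymp\ell\theta^2$. The only smaller eigenvalue is $\varepsilon$, with eigenvectors $\cos\theta j$ and $\sin\theta j$. The diagonal of $\Pi$ thus equals $2/\ell$ on the contour and zero elsewhere. A $2p\times2p$ block contains at most $8p$ contour pixels, so the sum in (c) is at most $4/m$. Together with (5), this proves (c).

Next, place knots at the multiples of $4p$, and regard $v$ as a function of a real variable. On each interval $[t_0,t_0+4p]$ between knots, interpolate $v$ at both ends by a sinusoid of frequency $\theta$:

$$
s(t)=v(t_0)\cos\theta(t-t_0)+\frac{v(t_0+4p)-v(t_0)\cos\xi}{\sin\xi}\,\sin\theta(t-t_0),\qquad \xi=4p\theta\le1 .
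$$

The numerator has modulus at most $3\xi+\xi^2/2$, and $\sin\xi\ge5\xi/6$. Hence $s$ has amplitude at most $5$.

The interpolation error $z_1=v-s$ vanishes at the knots and satisfies $z_1(t+\ell)=-z_1(t)$. Between knots, $|z_1|\le6$ and $|z_1''|\le14\theta^2$, so Rolle's theorem gives $|z_1'|\le56p\theta^2$. Therefore

$$
\|z_1\|_J^2\le\ell\,(56^2p^2\theta^4+36\varepsilon)\le C\ell\theta^2/r .
$$

Define $z_2$ in the same way, with the knots shifted by $2p$.

Every arc of at most $2p-1$ pixels lies between consecutive knots of one of the two families. On every patch, $v$ is thus equal to $z_1$ or $z_2$ plus a combination of $\cos\theta j$ and $\sin\theta j$ with coefficients of modulus at most $5$. Multiplying these four images by $11$ gives images $y_k$ satisfying (a). The two sinusoids have energy $\varepsilon\ell/2$, so (b) follows from (5). $\blacksquare$

### 4.2. A Stationary Scene

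Frustration also occurs without any special contour. The next example uses Robinson's form of Hilbert's construction of a non-negative polynomial that is not a sum of squares (see [16]).

**Lemma 4.** *If $r=\kappa^{1/4}/p^6$ exceeds an absolute constant, there is a stationary $cr$-frustrated scene with condition number at most $\kappa$, in which only pixels at $\ell_1$ distance at most $3$ interact.*

**Proof:** Choose a multiple $\theta$ of $2\pi/L$ with $\kappa^{-1/8}/2\le p\theta\le\kappa^{-1/8}$, and let $\varepsilon=25/\kappa$. Put $X=1-\cos\omega_1$, $Y=1-\cos\omega_2$, and $Z=1-\cos\theta$. Let $J$ be the convolution with frequency response $\varepsilon+R$, where

$$
R=(X-Y)^2(X+Y-Z)+Z(X-Z)(Y-Z).
$$

Schur's inequality states that $R\ge0$ for $X,Y,Z\ge0$. Also, $R\le24$ and $R$ is cubic, which gives the stated condition number and range.

Let $v$ be the constant image $1$. Its eigenvalue is $h=\varepsilon+Z^3\asymp r\varepsilon$. Consider the nine products of one of $1,\cos\theta j_1,\sin\theta j_1$ with one of $1,\cos\theta j_2,\sin\theta j_2$. The eight non-constant products have eigenvalue $\varepsilon$, since $R$ vanishes at $(X,Y)=(Z,0),(0,Z),(Z,Z)$.

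Take the four tilings by $2p\times2p$ blocks with offsets in $\{0,p\}^2$. Each patch lies in a block of one of them. For each tiling, define an image $z$ whose value on the block with first pixel $(a_1,a_2)$ is

$$
z(j_1,j_2)=\big(1-\cos\theta(j_1-a_1)\big)\big(1-\cos\theta(j_2-a_2)\big).
$$

Then $|z|\le4(p\theta)^4$, so $\|z\|_J^2\le16\varepsilon n$. On each block, $v-z$ is a combination of the eight products with coefficients of modulus at most $1$. Multiplying these twelve images by $9$ gives (a). Since $\|v\|_J^2=hn$, it also gives (b).

For (c), we claim that $R\ge Z^3$ whenever $X\ge3Z$. If $Y\ge3Z/2$, the first term of $R$ is non-negative and the second is at least $Z^3$. Otherwise, $R\ge(\frac94-1)Z^2(X-Z)\ge Z^3$. The same holds with $X$ and $Y$ exchanged. Eigenvalues below $h$ therefore require $|\omega_1|,|\omega_2|<2\theta$. The fraction of such frequencies is at most $\theta^2$, so the sum in (c) is at most $4p^2\theta^2\le1/16$. Finally, $\lambda_{\min}(J)=\varepsilon\asymp h/r$. $\blacksquare$

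## 5. Lower Bounds

### 5.1. Fixed-Weight Denoisers

Inequality (4) cannot be applied to $\Phi$, which is not a sum of patch terms. We use the locality of $I-W$ when the denoiser is weak, and that of $W$ when it is strong.

**Lemma 5.** *If $J$ is $\gamma$-frustrated, then $\Delta(\Phi,J)\ge\gamma/400$ for every $W\in\mathcal W$.*

**Proof:** Assume (3). Since $W=(I+\Phi)^{-1}$,

$$
(I+a\Delta J)^{-1}\preceq W\preceq(I+aJ)^{-1},\qquad I-W\preceq a\Delta J. \tag{6}
$$

Suppose first that $ah\le32$. Applying (4) to $f(x)=x^T(I-W)x$ gives

$$
\frac a{33}\|v\|_J^2\le\frac{ah}{1+ah}\|v\|^2\le f(v)\le\sum_kf(y_k)\le\frac{12a\Delta}\gamma\|v\|_J^2 .
$$

Hence $\Delta\ge\gamma/396$.

Suppose now that $ah>32$. Let $w$ be a unit leading eigenvector of $W$, and let $w_B$ be its restriction to a $2p\times2p$ block $B$. Each pixel lies in $4p^2$ of the $n$ blocks, and each patch lies in at least $p^2$ of them. Since every patch term of $W$ is positive semidefinite,

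$$
\sum_Bw_B^TWw_B\ge p^2\|W\|,\qquad\sum_B\|w_B\|^2=4p^2 .
$$

Some unit vector $u$ supported in one block therefore has $u^TWu\ge\|W\|/4$. By (c), $\|\Pi u\|^2\le1/16$. Splitting $u=\Pi u+(I-\Pi)u$ and using (6) on the second part, we get

$$
\frac{\|W\|}4\le u^TWu\le\frac{2\|W\|}{16}+\frac2{ah}.
$$

Thus $\|W\|\le16/(ah)$. On the other hand, (6) and (c) give $\|W\|\ge1/(1+a\Delta h/\gamma)$. It follows that $a\Delta h/\gamma\ge ah/16-1\ge ah/32$, that is, $\Delta\ge\gamma/32$. $\blacksquare$

**Theorem 1.** *For $p\ge3$, $\kappa\ge1$, and $L\ge2\kappa$ a multiple of $2p$,*

$$
c\,\max\Big\{1,\frac{\sqrt\kappa}p\Big\}\ \le\ \sup_{J\in\mathcal J_\kappa}\ \inf_{W\in\mathcal W}\Lambda(W,J)\ \le\ 100\max\Big\{1,\frac{\sqrt\kappa}p\Big\}.
$$

*The middle quantity equals $1$ if $\kappa\le(p+1)^2/5$. Moreover, some stationary scene with interactions of range at most $3$ and condition number at most $\kappa$ has $\Lambda(W,J)\ge c\kappa^{1/4}/p^6$ for all $W\in\mathcal W$.*

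**Proof:** The upper bound and the equality follow from Lemmas 1 and 2, the limit (2), and the continuity of the distortion on positive definite matrices. The lower bounds follow from Lemmas 1 and 5, applied to the scenes of Lemmas 3 and 4. When $r$ is too small for those lemmas, they follow from $\Lambda\ge1$ after decreasing $c$. $\blacksquare$

A uniformly bounded loss on $\mathcal J_\kappa$ thus requires patches with a number of pixels of order $\kappa$, and this number suffices.

Two comparisons locate the cause. First, for $J\in\mathcal J_\kappa$ and small $\eta$, the five-point filter $I-\eta J$ is symmetric with eigenvalues in $(0,1)$. The convergence proof of [2] applies to it, and its loss tends to $1$ as $\eta\downarrow0$. The loss in Theorem 1 is therefore the price of imposing the eigenvalue condition on each patch separately. Second, for non-periodic one-dimensional signals, a banded precision matrix has a banded Cholesky factor. It then belongs to $\mathcal K$ as soon as the patch length exceeds the interaction range, and the obstruction disappears.

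### 5.2. Convex Patch Regularizers

Consider now any regularizer

$$
\phi(x)=\sum_i\phi_i(P_ix),\qquad\phi_i:\mathbb R^{p^2}\to\mathbb R\ \text{convex}. \tag{7}
$$

Given noiseless data $b=Ax$, the estimate minimizes $\phi$ among the images consistent with $b$. If there are several minimizers, we count the error of the worst one. If there is none, the error is infinite.

**Theorem 2.** *Under the assumptions of Theorem 1, there are a scene $J\in\mathcal J_\kappa$ and nine operators of rank $n-1$ such that every regularizer (7) has*

$$
\mathrm{MSE}\ge c\max\{1,\sqrt\kappa/p\}\cdot\mathrm{MMSE}
$$

*on at least one of the nine noiseless problems. Conversely, every $J\in\mathcal J_\kappa$ admits a quadratic regularizer (7) with $\mathrm{MSE}\le100\max\{1,\sqrt\kappa/p\}\cdot\mathrm{MMSE}$ on every noiseless problem. For a stationary scene as in Theorem 1, the lower bound holds with $25$ operators and the factor $c\kappa^{1/4}/p^6$.*

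**Proof:** For the converse, take $\phi(x)=x^TMx$, with $M$ from Lemma 2. Apply the first part of the proof of Lemma 1 to the operator $tA$, and let $t\to\infty$.

For the lower bounds, it suffices to obtain the factor $c\gamma$ for a $\gamma$-frustrated scene. Since the ratio is always at least $1$, we may assume that $\gamma\ge200^2$. For each direction $d\in\{v,\ v\pm100y_k\}$, take an operator whose null space is spanned by $d$. This gives nine operators in Lemma 3 and $25$ in Lemma 4.

Let $t_d(x)$ be the supremum of $|t|$ over the minimizers of $t\mapsto\phi(x+td)$, or $\infty$ if there is none. For the operator associated with $d$,

$$
\mathrm{MSE}=\|d\|^2\,\mathbb E\,t_d(x)^2,\qquad\mathrm{MMSE}=\|d\|^2/\|d\|_J^2 .
$$

Suppose that all these ratios are at most $R$, and put $T=\sqrt{200R}/\|v\|_J$. By (b), $\|d\|_J\ge\|v\|_J/2$, so Markov's inequality gives $\Pr(t_d(x)>T)\le1/50$.

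Let $y$ be any of the images $\pm y_k$. By Pinsker's inequality, the total variation distance between the laws of $x$ and $x+300Ty$ is at most $150T\|y\|_J\le150\sqrt{200R/\gamma}$. If $R\le c\gamma$, with $c$ small enough, a union bound over at most $25$ events yields an image $x$ such that

$$
t_v(x)\le T,\qquad t_{v-100y}(x+300Ty)\le T\quad\text{for all }y=\pm y_k. \tag{8}
$$

We show that (8) is impossible. Let $x_0=x+t_0v$, with $|t_0|\le T$, minimize $\phi$ on the line $x+\mathbb Rv$, and set

$$
H=\max\{\phi(x_0+4Tv),\ \phi(x_0-4Tv)\}-\phi(x_0).
$$

By (8), $H>0$. The convex set $S=\{\phi\le\phi(x_0)+H\}$ contains the segment $x_0+[-4T,4T]v$, and in particular the point $x+3Tv$.

The line through $x+300Ty$ with direction $v-100y$ passes through $x+3Tv$. The minimizers of $\phi$ on this line thus lie in $S$. By (8), for some $|t|\le T$,

$$
x_0+(t-t_0)v+100(3T-t)\,y\in S .
$$

Averaging this point with $x_0-(t-t_0)v\in S$ shows that $x_0+50(3T-t)y\in S$. Since $50(3T-t)\ge100T$, convexity gives

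$$
\phi(x_0+4Ty)-\phi(x_0)\le H/25 .
$$

Finally, the second difference $f(d)=\phi(x_0+4Td)+\phi(x_0-4Td)-2\phi(x_0)$ is a sum of convex, even, non-negative patch functions. Inequality (4) gives

$$
H\le f(v)\le\sum_kf(y_k)\le24H/25,
$$

a contradiction. $\blacksquare$

## 6. Application: Trained Priors and Sharpening

The covariances supplied by Lemma 2 and (2) are designed, whereas those in [2] are fitted to patches. For a stationary Gaussian scene, an ideal fit gives every patch its true covariance $P_iJ^{-1}P_i^T$. The implicit spectrum is then, up to the shift $\sigma^2$, Capon's spectrum of the noisy scene, whose limited resolution is classical [17]. We quantify the consequence, including for an operator of the type used in sharpening.

**Theorem 3.** *Assume the conditions of Theorem 1 and $\kappa\ge9$, and let (1) use the true patch covariances.*

*(i) For some stationary $J\in\mathcal J_\kappa$ and every $\sigma$, we have $\Lambda(W,J)\ge c\kappa/(p^2\log\kappa)$.*

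*(ii) There are a stationary $J\in\mathcal J_\kappa$ and a horizontal three-tap blur with positive taps, followed by removal of every other column, such that, at sufficiently high signal-to-noise ratio, $\mathrm{MSE}\ge c(\sqrt\kappa/p)^{1/2}\,\mathrm{MMSE}$ for all $\sigma$ and $\rho$.*

*In both cases, other covariances bring the loss arbitrarily close to $1$.*

**Proof:** If the patch covariances have eigenvalues in $[c_1,c_2]$, then (1) shows that those of $\Phi$ lie in $[\sigma^2/c_2,\sigma^2/c_1]$. Hence $\operatorname{cond}\Phi\le c_2/c_1$, whatever the value of $\sigma$. Let $\nu$ denote the variance of one pixel.

(i) Let $J$ be the grid Laplacian plus $(9/\kappa)I$. Averaging the inverse eigenvalues gives $\nu\le C\log\kappa$, and we may take $c_1=1/9$ and $c_2=p^2\nu$. By (3), $\Delta\ge\operatorname{cond}J/\operatorname{cond}\Phi\ge c\kappa/(p^2\log\kappa)$. Now apply Lemma 1.

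(ii) Let the rows be independent, with precision spectrum $J(\omega)=\varepsilon+2+2\cos\omega$, where $\varepsilon=5/\kappa$. Then $\nu\asymp\sqrt\kappa$. The matrix $\Phi$ acts on each row as a convolution, and $\operatorname{cond}\Phi\le5p\nu$. Take the blur with response

$$
B(\omega)=\delta+(1+\cos\omega)/2,\qquad\delta^2=1/(40p\nu).
$$

We may assume that $\sqrt\kappa/p$ is large, so that $\delta\ge\varepsilon$. Subsampling couples only the frequencies $\omega$ and $\omega'=\omega-\pi$.

If $|\omega-\pi|\le\sqrt\varepsilon$, then $B(\omega)\le2\delta$ and $B(\omega')\ge1$. From $\hat x_\rho=\Phi^{-1}A^T(A\Phi^{-1}A^T+\rho I)^{-1}b$, the coefficient of $x(\omega)$ in $\hat x_\rho(\omega)$ lies between $0$ and

$$
\frac{B(\omega)^2\,\Phi(\omega')}{B(\omega')^2\,\Phi(\omega)}\le20p\nu\delta^2=\frac12 .
$$

Each such frequency contributes at least $1/(8\varepsilon)$ to the error, so $\mathrm{MSE}\ge cn\sqrt\kappa$.

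As the noise vanishes, the Bayes error of a pair with $|\omega-\pi|\le\pi/2$ tends to

$$
\frac{B(\omega)^2+B(\omega')^2}{B(\omega')^2J(\omega)+B(\omega)^2J(\omega')}\le\frac C{(\omega-\pi)^2+\delta^2}.
$$

Summing, and using $L\delta\ge1$, gives $\mathrm{MMSE}\le Cn/\delta$. The ratio is therefore at least $c\delta\sqrt\kappa\asymp(\sqrt\kappa/p)^{1/2}$.

In both cases $J\in\mathcal K$, so the last claim follows from (2) and Lemma 1. $\blacksquare$

## 7. Conclusion

For nearest-neighbour Gaussian scenes, the worst-case loss of the scene-adapted method is at least of order $\kappa/(p^2\log\kappa)$ with the true patch covariances. Designed covariances reduce it to order $\max\{1,\sqrt\kappa/p\}$, without changing the algorithm or its convergence guarantee. No choice of mixture does better, nor does any sum of convex patch functions on noiseless problems.

These are worst-case statements, and their constants have not been optimized. The operators in Theorems 1 and 2 are constructed for the proofs, so those theorems do not assert a loss for any particular blur. It remains open whether the lower bound extends to PnP with averages of nonlinear patch proximity operators, whose regularizers need not have the form (7).

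## Appendix: Proof of Lemma 1

Write $Q=A^TA$, $\Sigma=J^{-1}$, and $\Delta=\Delta(\Phi,J)$. For the upper bound, choose $\rho=1/a$ in (3), so that $\Psi=\rho\Phi$ satisfies $J\preceq\Psi\preceq\Delta J$. Then $\Psi\Sigma\Psi\preceq\Delta\Psi$, and the error covariance satisfies

$$
(Q+\Psi)^{-1}(Q+\Psi\Sigma\Psi)(Q+\Psi)^{-1}\preceq\Delta(Q+\Psi)^{-1}\preceq\Delta(Q+J)^{-1}.
$$

Taking traces gives $\Lambda\le\Delta$.

For the lower bound, choose $J$-orthonormal vectors $u_1,u_2$ with $\Phi u_1=aJu_1$ and $\Phi u_2=a\Delta Ju_2$. Let $d$ be the Euclidean unit vector along $u_1+u_2/\sqrt\Delta$, and put $\alpha=d^T\Phi x/(d^T\Phi d)$. Direct calculation gives

$$
\|d\|_J^2\;\mathbb E\alpha^2=\frac{(\Delta+1)^2}{4\Delta}\ge\frac\Delta4 .
$$

Let $\lambda=\lambda_{\max}(\Sigma)$. For $t>0$, choose $A$ such that

$$
Q=t\Big(\Phi-\frac{\Phi dd^T\Phi}{d^T\Phi d}\Big).
$$

This matrix is positive semidefinite, and its null space is spanned by $d$. As $t\to\infty$, the MMSE therefore tends to $1/\|d\|_J^2\le\lambda$.

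We have $Qx=t\Phi(x-\alpha d)$ and $(Q+\rho\Phi)(x-\alpha d)=(t+\rho)\Phi(x-\alpha d)$. Hence $\mathbb E[\hat x_\rho\mid x]=g(x-\alpha d)$, where $g=t/(t+\rho)$, and

$$
\mathrm{MSE}\ge\mathbb E\|(1-g)x+g\alpha d\|^2 .
$$

The component orthogonal to $d$ gives

$$
\mathrm{MSE}\ge(1-g)^2(n-1)\lambda/\kappa\ge(1-g)^2\kappa\lambda .
$$

The component along $d$, with the triangle inequality, then gives

$$
g\,(\mathbb E\alpha^2)^{1/2}\le\sqrt{\mathrm{MSE}}+(1-g)\sqrt\lambda\le2\sqrt{\mathrm{MSE}} .
$$

We use the first estimate when $g\le1/2$ and the second otherwise. For all $t$ and $\rho$, this yields $\mathrm{MSE}\ge\min\{\kappa\lambda/4,\ \mathbb E\alpha^2/16\}$. Dividing by the MMSE and letting $t\to\infty$ gives $\Lambda\ge\min\{\kappa/4,\Delta/64\}$. $\blacksquare$
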